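# Memorizing the Long Tail Forces Composition: An Exact Law for Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Ma and Ge showed that a linear model which memorizes long-tail data can predict on unseen combinations of rare features. Their argument needs linearity, and it needs rare features to seldom occur together. We remove both restrictions. We study networks that add up learned feature embeddings and pass the sum through an analytic head of any depth. For arbitrary feature frequencies, we compute the best possible probability $u$ of an exactly correct prediction from $n$ examples. It solves $u=e^{-M(nu)}$, where $M$ is a Good–Turing missing mass, and a variational principle selects the root. When individual embeddings are small, every network that fits the training set attains this optimum. We also compute the optimal accuracy on unseen combinations, and how much of it is due to memorized examples. For long inputs with power-law exponent $\alpha>1$, the accuracy jumps from $0$ to $e^{-1/(\alpha-1)}$ at an explicit sample size.

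## 1 Introduction

On long-tail data, memorization can improve test accuracy, because a rare training example may resemble a future test point (Feldman, 2020). Zhou, Ma and Ge (2025) identified a second benefit. A model that has memorized several rare features may combine them on an input that resembles no training example. They proved this for minimum-norm linear regression and observed it in small neural networks.

Their work leaves two questions open. The first is whether the effect can be proved beyond linear models. A nonlinear network can fit a label with wrong representations of the features involved, and then fail as soon as those features appear in a new context. The second is what happens when composition is needed on a typical input. Their recovery guarantee is informative when almost all inputs contain no rare feature. If inputs usually contain several, then the training examples are themselves compositions, and a memorized label does not say which feature contributed what.

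In this paper we answer both questions for networks with learned embeddings. The answer is a single number that depends on the feature frequencies, the sample size and the embedding dimension. It does not depend on the nonlinearity.

### 1.1 Our results

Feature $j$ appears independently with probability $p_j$ and has an unknown embedding in $\mathbb R^r$. The label is an unknown analytic function of the sum of the active embeddings and a random context. Let $M_r(t)$ be the expected number of features of a fresh input that were seen fewer than $r$ times in about $t$ examples. If every occurrence of a feature were informative, the accuracy would be about $e^{-M_r(n)}$. We show that an occurrence counts only when the rest of its example can itself be predicted.

**Theorem 1 (Informal).** *The best possible accuracy is an explicitly selected root $u$ of*
$$u=\exp(-M_r(nu)).$$
*If individual embeddings are constrained to be small, every network that fits the training set attains it. A rare feature seen $k$ times is learned with probability $\mathbb P(\mathrm{Bin}(k,u)\ge r)$, and the network is exactly correct on every combination of learned features.*

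Two consequences follow.

- **Composition emerges abruptly.** Under a power law with exponent $\alpha>1$ and long inputs, every learner has vanishing accuracy below an explicit sample size $n_*$. Just above $n_*$, the accuracy is $e^{-1/(\alpha-1)}$ for every head and every $r$.
- **Composition multiplies the value of memorization.** Deleting the memorized examples lowers the optimal accuracy on combinations of $\ell$ rare features by a factor that is exponential in $\ell$.

The main difficulty is that a feature constrained by exactly $r$ nonlinear equations can have several solutions, and such ambiguities can spread between features. We show that they die out at the selected root.

### 1.2 Related Works

**Memorization and long-tail data.** The closest work is Zhou et al. (2025), whose feature distribution and out-of-distribution test we adopt. They give convergence rates in a regime where our limit is $u=1$. Feldman (2020), Feldman and Zhang (2020) and Brown et al. (2021) study the need for memorization when a test point belongs to one subpopulation. Hutter (2021) and Sous and Winer (2026) derive learning curves from the mass of unseen features, a quantity that goes back to Good (1953).

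**Emergence of composition.** Arora and Goyal (2023) model skills by a random bipartite graph. Liao et al. (2024), Nayak and Varshney (2024) and Jia et al. (2026) find thresholds for prescribed learning rules that resolve one unknown at a time; see also Darling and Norris (2005). The mean-field equation of Jia et al. has the same form as our fixed-point equation. In these works the learning rule and its seeds choose the root. We determine the root that bounds all learners, and prove that interpolating networks reach it.

**Identifiability.** Sontag (2002) showed by counting dimensions that generic experiments identify analytic models. Yoshida et al. (2025) apply related ideas to random interpolators. These results concern recovery of the whole target, which is impossible when some features are never seen. We apply Sontag's argument one subspace at a time.

**Sparse random matrices.** Variational formulas are known for matchings, orientations and ranks at bounded average degree (Bordenave et al., 2013; Lelarge, 2012; Coja-Oghlan et al., 2019). Our Lemma A.3 is a formula of this family for arbitrary column frequencies. Its proof uses the interpolation method (Franz and Leone, 2003), and the choice of root parallels the Maxwell construction in coding theory (Méasson et al., 2008).

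## 2 Preliminaries

**Notation.** We write $e_j$ for the standard basis and $\operatorname{supp}x$ for the set of nonzero coordinates of $x$. Limits are taken as $n\to\infty$, and "whp" means with probability tending to one.

**Target model.** The target is
$$f_*(z,x)=g_*(z+W^*x),\qquad W^*=(w_1^*,\dots,w_d^*)\in\mathbb R^{r\times d}.$$
Here $x\in\mathbb R^d$ lists the sparse features and $z\in\mathbb R^r$ is a dense context. The head $g_*:\mathbb R^r\to\mathbb R$ is real analytic and has no period, meaning that $g_*(\cdot+v)=g_*$ only for $v=0$. In particular, its gradients span $\mathbb R^r$.

**Data.** Let $p_1,\dots,p_d\in(0,1]$ be arbitrary. Under $\mathcal D$ the coordinates of $x$ are independent, with
$$\mathbb P(x_j=1)=\mathbb P(x_j=-1)=p_j/2,\qquad \mathbb P(x_j=0)=1-p_j,$$
and $z\sim\mathcal N(0,I_r)$ is independent of $x$. We observe $n$ independent inputs with labels $y_i=f_*(z_i,x_i)$. The matrix with rows $x_i$ is $X$.

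**Algorithm and loss.** The network is $g_\theta(z+Wx)$, where both $\theta\in\mathbb R^q$ and $W\in\mathbb R^{r\times d}$ are trained. We assume that $g_\theta(z)$ is jointly analytic, that $g_*$ belongs to this family, and that $q=o(n)$. This allows heads of any depth with tanh, GELU or softmax units, and the head may be wider than the target's. An *interpolator* is any $(\theta,W)$ with zero training loss. A *learner* is any measurable, possibly randomized, prediction rule. It may know $g_*$ and $p$.

The *linear model* is the case $r=1$, $q=0$, $g_*(z)=z$. After subtracting $z$ from the label, it is the model of Zhou et al. (2025).

**Choice of parameters.** We fix $r$ and $g_*$. Everything else may depend on $n$. In the *normalized setting* there is a sequence $\gamma\to0$ such that
$$\max_j\|w_j^*\|\le\gamma,\qquad \sum_jp_j\|w_j^*\|^2=O(1).$$
This is the usual scaling for long inputs. If $\gamma$ is of order $(\sum_jp_j)^{-1/2}$, then $W^*x$ can be of order one and the target remains nonlinear in $x$. In this setting, $W$ is *admissible* if $\max_j\|w_j\|\le\gamma$. In the linear model no normalization is needed, and we call every interpolator admissible.

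**The accuracy curve.** Define
$$M_k(t)=\sum_jp_j\,\mathbb P(\mathrm{Poi}(tp_j)<k),\qquad V(t)=\sum_j\mathbb E\min\{r,\mathrm{Poi}(tp_j)\},$$
so that $V'=M_r$. Let $\bar u(t)$ be the largest minimizer over $u\in[0,1]$ of
$$\Psi_t(u)=V(tu)+t(1-u+u\ln u).\tag{1}$$
The minimizer is interior, so $u=\bar u(t)$ satisfies $u=e^{-M_r(tu)}$.

The function $R(t)=\min_u\Psi_t(u)$ is a minimum of concave functions, so it is concave. Differentiating (1) in $t$ shows that $1-\bar u(t)$ is a supergradient of $R$. Hence $\bar u$ is nondecreasing. It can jump, and we assume throughout that $n$ is not at a jump:
$$\bar u(\tau_nn)\to u_*\quad\text{for every sequence }\tau_n\to1.\tag{2}$$
When $u_*>0$ we also put $u_{\rm core}=e^{-M_{r+1}(nu_*)}$.

**Memorized examples.** For a subspace $L\subseteq\mathbb R^d$, let
$$F_X(L)=\#\{i:x_i\in L\}-r\dim L,\qquad \delta(X)=\max_LF_X(L).$$
Thus $F_X(L)$ counts equations minus unknowns for the restriction of $W$ to $L$. There is a smallest maximizer $L^-(X)$ and a largest maximizer $L^+(X)$ (Lemma C.1).

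The examples with $x_i\in L^-(X)$ form the *core*. We call the others *memorized*. By Lemmas A.1 and C.1, for almost every $W^*$ no learner can predict a memorized label from the other $n-1$ examples. An interpolating learner therefore memorizes these labels in the leave-one-out sense of Feldman and Zhang (2020).

**Performance measurements.** The *accuracy* of $f$ is $\mathbb P_{\mathcal D}(f(z,x)=f_*(z,x))$. For a set $\widetilde{\mathcal F}$ of features, $\mathcal D_{\widetilde{\mathcal F}}$ is $\mathcal D$ conditioned on $\widetilde{\mathcal F}\subseteq\operatorname{supp}x$. Accuracy under $\mathcal D_{\widetilde{\mathcal F}}$ is called out-of-distribution (OOD) accuracy.

## 3 Memorization gives optimal composition

### 3.1 Noiseless case

We begin with test inputs drawn from the training distribution.

**Theorem 2 (Test accuracy).** *Assume (2).*

1. *For every learner and Lebesgue-almost every $W^*$, whp the accuracy is at most $u_*+o(1)$.*
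2. *In the normalized setting and in the linear model, whp every admissible interpolator has accuracy at least $u_*-o(1)$.*
3. *Let $u_*>0$. For every $W^*$, and with no constraint on the weights, whp every interpolator has accuracy at least $u_{\rm core}-o(1)$. Moreover, $u_{\rm core}$ is bounded away from zero.*

So even without normalization, every interpolator has positive accuracy as soon as any learner can. We next determine which combinations are learned.

**Theorem 3 (OOD performance).** *Assume (2) with $u_*>0$, in the normalized setting or the linear model.*

1. *There is a set $\hat{\mathcal F}$ of features such that $\mathbb P_{\mathcal D}(\operatorname{supp}x\subseteq\hat{\mathcal F})\to u_*$ in probability, and whp every admissible interpolator equals $f_*$ at all $(z,x)\in\mathbb R^r\times\mathbb R^d$ with $\operatorname{supp}x\subseteq\hat{\mathcal F}$.*
2. *Fix $K,\ell,k_1,\dots,k_\ell$. Let $\widetilde{\mathcal F}$ consist of $\ell$ features with $1/K\le np_j\le K$, and condition on their appearing $k_1,\dots,k_\ell$ times in training. A learner that returns an admissible interpolator has expected OOD accuracy at least*
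$$u_*\prod_{h=1}^{\ell}\mathbb P(\mathrm{Bin}(k_h,u_*)\ge r)\tag{3}$$
*minus $o(1)$. For every learner and almost every $W^*$, the expected OOD accuracy is at most (3) plus $o(1)$.*

Whp no two features of $\widetilde{\mathcal F}$ occur together in training, so these are unseen combinations. For $r=1$, a combination of $\ell$ features that were each seen once has expected accuracy $u_*^{\ell+1}$.

The next result measures what the memorized examples contribute.

**Theorem 4 (Effect of memorization).** *Assume (2) with $u_*>0$. Each training example is memorized with probability $1-u_*+o(1)$. Suppose the memorized examples are deleted. Then the optimal accuracy is $u_{\rm core}+o(1)$, and the optimal expected OOD accuracy in the setting of Theorem 3(2) is*
$$u_{\rm core}\prod_{h=1}^{\ell}\mathbb P(\mathrm{Bin}(k_h,u_*)\ge r+1)+o(1).\tag{4}$$
*These values bound every learner for almost every $W^*$. Every interpolator of the remaining examples attains them, with no normalization.*

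Comparing (3) and (4), each rare feature in the combination contributes its own factor to the loss. A feature seen exactly $r$ times is lost completely.

For the power law of Zhou et al., all of these quantities are explicit.

**Corollary 5 (Emergence).** *Let $p_j=\min\{1,sj^{-\alpha}/Z_\alpha\}$ with $Z_\alpha=\sum_{j\le d}j^{-\alpha}$.*

1. *Let $\alpha>1$, $s\to\infty$, $d/n\to\infty$ and $n/n_*\to\tau\in(0,\infty)$, where*
$$n_*=\Big(\frac{es}{Z_\alpha}\Big)^{\frac1{\alpha-1}}\Big(\frac{\Gamma(r+1-1/\alpha)}{(r-1)!}\Big)^{\frac\alpha{\alpha-1}}.$$
*If $\tau<1$, then (2) holds with $u_*=0$. If $\tau>1$, it holds with $u_*$ the unique root in $(e^{-1/(\alpha-1)},1)$ of*
$$(\alpha-1)\ln(1/u)=e^{-1/\alpha}(\tau u)^{-(1-1/\alpha)},$$
*and $u_{\rm core}\to u_*^{1+(1-1/\alpha)/r}$. As $\tau\downarrow1$, $u_*\to e^{-1/(\alpha-1)}$.*
2. *Let $\alpha=1$, let $s$ be fixed, and let $\ln n/\ln d\to c\in(0,1)$. Then (2) holds with $u_*=e^{-s(1-c)}$, and $u_{\rm core}\to u_*$.*

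For example, take $\alpha=2$ and $r=1$. The accuracy jumps from $0$ to $1/e$ at $n_*\sim 3es/(2\pi)$. Just below $n_*$, more than half of all test inputs consist only of seen features, yet no learner predicts them. Just above $n_*$, composition works although the training set has about $1.21n$ distinct features. Neither coverage nor a count of parameters locates the transition.

### 3.2 Noisy case

Exact correctness is a strict criterion. In the linear model, the same $u_*$ also governs approximate prediction from noisy labels.

**Theorem 6 (Test error).** *Let $y_i=\langle\beta^*,x_i\rangle+\xi_i$ with independent $\xi_i\sim\mathcal N(0,\sigma^2)$. Assume (2) with $r=1$, and assume $\sum_j\ln(1+np_j)=O(n)$. For every $\eta>0$ there are $c,C>0$, independent of $\sigma$, such that for large $n$:*

1. *For every $\beta^*$, the minimum-norm least squares solution satisfies $\mathbb P(|\langle\hat\beta-\beta^*,x\rangle|\le C\sigma)\ge u_*-\eta$.*
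2. *If $\beta^*\sim\mathcal N(0,I_d)$, every learner satisfies $\mathbb P(|\hat f(x)-\langle\beta^*,x\rangle|\le c)\le u_*+\eta$.*

The probabilities include the training data. The condition on $p$ holds in both cases of Corollary 5.

## 4 Proof idea for noiseless case

The proof has three steps.

**From networks to subspaces.** An interpolator can fit example $i$ in two ways. It can be right on $x_i$ in every context, or it can be right at $z_i$ by coincidence. Each coincidence uses up one parameter. The core has too many examples for this, so every interpolator is right on $L^-$. Outside $L^+$, the test label varies continuously among targets with the same training labels, so no learner can predict it.

**The structure of $X$.** Suppose a fresh input lies in $L^+$ with probability $u$. Call an occurrence of feature $j$ a *witness* if the rest of its example lies in the space $L^+$ of the examples without $j$. The number of witnesses is close to $\mathrm{Poi}(nup_j)$. We show that $e_j\in L^+$ when there are $r$ witnesses, and $e_j\in L^-$ when there are $r+1$. This gives $u=e^{-M_r(nu)}$. Computing $\delta(X)$ in two ways shows that $u$ minimizes (1).

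**Removing the ambiguity.** It remains to treat features with exactly $r$ witnesses. In the normalized setting, such a feature is determined once the other features in its witnesses are. Ambiguity therefore spreads with a branching factor $\kappa=-tM_r'(t)$, where $t=nu$. Differentiating the fixed-point equation shows that $\kappa<1$ wherever the accuracy curve has finite slope. A monotone curve has finite slope almost everywhere, and monotonicity extends the conclusion to every point of continuity.

## 5 Conclusions

For networks with learned embeddings, fitting the training set forces composition of rare features, and (1) gives the exact extent to which composition is possible.

The nonlinear results have three limitations. They apply to any algorithm that finds an interpolator, but we do not prove that gradient descent finds one. They assume exact labels. They also require the network and the target to share the embedding dimension. Some architectural restriction of this kind is unavoidable for a guarantee about all interpolators. A network with two spare coordinates that it can multiply represents $f_*+x_jx_{j'}$, and this function fits the data whenever $j$ and $j'$ never occur together. Whether the implicit bias of training excludes such solutions in wider networks remains open.

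## A Omitted proofs for noiseless results

### A.1 Proof overview

We write $X+x$ and $X-i$ for adding and deleting a row, and $X_m$ for the first $m$ rows of an infinite sample. Put
$$U^\pm=\{j:e_j\in L^\pm\},\qquad Q(U)=\mathbb P_x(\operatorname{supp}x\subseteq U)=\prod_{j\notin U}(1-p_j),\qquad a_m=\mathbb P_x(x\in L^+(X_m)).$$

The first lemma holds for any fixed design.

**Lemma A.1 (Identifiability).** *Fix $X$.*

1. *For every $W^*$, the following hold for almost all contexts. If $\delta(X)>q$, every $(\theta,W)$ that fits the core has $g_\theta=g_*(\cdot+b)$ for some $b$. Every $W$ that fits the core with the head $g_*$ agrees with $W^*$ on $L^-(X)$.*
2. *Let $x\notin L^+(X)$. For every learner and almost every $W^*$, the probability of predicting $f_*(z,x)$ exactly is zero.*

By Lemma C.1, $\mathbb E\delta(X_m)$ is convex in $m$, with increments $\mathbb Ea_m\in[0,1]$. All our claims are convergence statements. We may therefore pass to a subsequence along which, for all $\tau>0$,
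$$n^{-1}\mathbb E\delta(X_{\lfloor\tau n\rfloor})\to\Phi(\tau),\qquad \tau-n^{-1}R(\tau n)\to\widetilde\Phi(\tau).$$
Both limits are convex, nonnegative and 1-Lipschitz, and they vanish at $0$. We call $\tau$ *smooth* if $\Phi$ is differentiable there.

Let $T_j=\{i:x_{ij}\ne0\}$, and let $\pi_j$ set coordinate $j$ to zero. A row $i\in T_j$ is a *witness* for $j$ if $\pi_jx_i\in L^+(X-T_j)$. Let $N_j$ be the number of witnesses. Given a constant $K$, a feature is *light* if $np_j\le K$ and *heavy* otherwise.

**Lemma A.2 (Structure of $X$).** *Let $\tau$ be smooth with $u=\Phi'(\tau)>0$. Let $m=\tau n+o(n)$ and $X=X_m$.*

1. *There are $c,C>0$ such that $\mathbb P(j\notin U^-)\le Ce^{-cnp_j}$ for all $j$. Moreover, $\sum_j\min\{1,np_j\}=O(n)$.*
2. *Fix $\ell,k_1,\dots,k_\ell$. Take distinct light features $j_1,\dots,j_\ell$ and condition on $|T_{j_h}|=k_h$ for all $h$. Then the $N_{j_h}$ converge in law to independent $\mathrm{Bin}(k_h,u)$ variables. Whp each of these features is in $U^+$ exactly when $N_j\ge r$, and in $U^-$ exactly when $N_j\ge r+1$. These limits are uniform in the choice of features.*
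3. *Draw $x$ from $\mathcal D$, or from $\mathcal D_{\widetilde{\mathcal F}}$ for a bounded number of light features. Then $\mathbb P(x\in L^\pm,\ \operatorname{supp}x\not\subseteq U^\pm)\to0$.*
4. *Let $\mu^\pm=\sum_{j\notin U^\pm}p_j$. Then $\mu^+-M_r(mu)\to0$ and $\mu^--M_{r+1}(mu)\to0$ in $L^1$. Also $M_r(mu)\to-\ln u$, and in probability*
$$Q(U^+)\to u,\qquad Q(U^-)-e^{-M_{r+1}(mu)}\to0.$$

The next lemma selects the root.

**Lemma A.3 (Variational formula).** *We have $\Phi=\widetilde\Phi$. Under (2), the point $1$ is smooth and $\Phi'(1)=u_*$.*

Finally, we recover the parameters.

**Lemma A.4 (Recovery of $W^*$).** *Assume (2) with $u_*>0$, and let $X=X_n$.*

1. *Whp every $(\theta,W)$ that fits the core has $g_\theta=g_*$ and $w_j=w_j^*$ for all $j\in U^-$.*
2. *In the normalized setting and in the linear model, there is a set $\hat{\mathcal F}\subseteq U^+$ such that whp every admissible interpolator has $w_j=w_j^*$ on $\hat{\mathcal F}$. It satisfies $Q(\hat{\mathcal F})\to u_*$ in probability, and $\mathbb P(j\in U^+\setminus\hat{\mathcal F})\to0$ uniformly over light $j$.*

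### A.2 Proof of main results

**Proof of Theorem 2.** For each $n$ there are finitely many pairs $(X,x)$. So by Lemma A.1(2), for almost every $W^*$ the accuracy is almost surely at most $a_n$. Lemmas A.3 and C.3 give $a_n\to u_*$ in probability, which proves item 1.

Item 2 is trivial if $u_*=0$. Otherwise, Lemma A.4 bounds the accuracies in items 2 and 3 from below by $Q(\hat{\mathcal F})$ and $Q(U^-)$. Their values are given by Lemmas A.4(2) and A.2(4). Finally, $M_{r+1}(nu_*)=O(1)$ by Lemma A.2(1). ∎

**Proof of Theorem 3.** Item 1 follows from Lemma A.4. In item 2 the conditioning event has probability bounded away from zero, so events that hold whp still do. Under $\mathcal D_{\widetilde{\mathcal F}}$, the probability of $\operatorname{supp}x\subseteq U$ is $\mathbf 1\{\widetilde{\mathcal F}\subseteq U\}Q(U)$.

Taking $U=\hat{\mathcal F}$ gives a lower bound for admissible interpolators. Taking $U=U^+$ gives an upper bound for all learners up to $o(1)$, by Lemmas A.1(2) and A.2(3). Both expectations tend to (3), by Lemmas A.2 and A.4(2). ∎

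**Proof of Theorem 4.** By Lemma C.1(a), an example is in the core with probability $\mathbb Ea_{n-1}\to u_*$.

Let $X^c$ consist of the core rows. We have $F_{X^c}\le F_X$, with equality at $L^-(X)$, and enlarging $L^-(X)$ gains no row of $X^c$. Hence $L^+(X^c)=L^-(X)$. The core depends only on $X$, so Lemma A.1(2) applies to $X^c$. Now repeat the two preceding proofs with $U^-$ in both bounds, using Lemma A.4(1). ∎

**Proof of Corollary 5.**

*Item 1.* Put $\beta=1/\alpha$. Writing a Poisson tail probability in terms of a Gamma variable gives
$$\int_0^\infty\mathbb P(\mathrm{Poi}(y^{-\alpha})\ge k)\,dy=\frac{\Gamma(k-\beta)}{\Gamma(k)}.$$
Summing over $k\le r$ and comparing with Riemann sums, for $t=\Theta(n)$ we obtain
$$V(t)\sim C_r(ts/Z_\alpha)^\beta,\qquad C_r=\frac{\Gamma(r+1-\beta)}{(1-\beta)(r-1)!}.$$
The truncation at one affects only $O(s^\beta)=o(n)$ features. The cutoff at $d\gg n$ is also negligible.

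Since $V$ is monotone, for any $\tau_n\to1$ the function $\Psi_{\tau_nn}/n$ converges uniformly on $[0,1]$ to
$$\psi(u)=\Lambda u^\beta+1-u+u\ln u,\qquad \Lambda=\frac{e^{-\beta}}{1-\beta}\,\tau^{\beta-1}.$$
For $u>0$, we have $\psi(u)\le\psi(0)$ exactly when $\Lambda\le u^{1-\beta}(1-\ln u)$. The right side has maximum $e^{-\beta}/(1-\beta)$, attained at $u=e^{-1/(\alpha-1)}$. So $0$ is the unique minimizer if $\tau<1$, and it is not a minimizer if $\tau>1$.

With $w=-\ln u$, the equation $\psi'(u)=0$ reads $we^{-(1-\beta)w}=\beta\Lambda$. This is the stated equation. For $\tau>1$ it has two roots. The one with $w<1/(\alpha-1)$ is a local minimum and the other is a local maximum. Uniqueness of the minimizer gives (2).

By concavity, $M_k(t)\sim\beta C_k(ts/Z_\alpha)^\beta/t$. Since $C_{r+1}/C_r=1+(1-\beta)/r$, the formula for $u_{\rm core}$ follows.

*Item 2.* Since $M_r\le s$, we have $\bar u\ge e^{-s}$. Let $t=\Theta(n)$. Features with $j>n$ have $tp_j\to0$ and total mass $s(1-c)+o(1)$. Features with $j\le n/\ln^3n$ have $tp_j\to\infty$. The rest have mass $o(1)$. So $M_k(t)\to s(1-c)$ for each $k\ge1$, and the fixed-point equation gives the claim. ∎

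### A.3 Detailed proofs

#### Proof of Lemma A.1

**Item 1.** If $\delta(X)>q$, the core has more than $q+r\dim L^-$ rows. Apply Lemma C.2 to the core rows, with parameter $(\theta,W|_{L^-})$ and functions
$$h_i=g_\theta(z+Wx_i)-g_*(z+W^*x_i).$$
For any parameter that fits the core, some $h_i$ vanishes identically in $z$. So $g_\theta$ is a translate of $g_*$.

Now let the head be $g_*$, and suppose $\Delta=W-W^*$ does not vanish on $L^-$. Let $L_0\subsetneq L^-$ be the span of the core rows with $\Delta x_i=0$. Since $F_X(L_0)<F_X(L^-)$, more than $r\dim(L^-/L_0)$ core rows lie outside $L_0$. Each of them has $\Delta x_i\ne0$. As $g_*$ has no period, its $h_i$ is not identically zero.

For almost all contexts this contradicts Lemma C.2, applied with parameter $\Delta\in\operatorname{Hom}(L^-/L_0,\mathbb R^r)$. There are finitely many choices of $L_0$, so the claim follows.

**Item 2.** Let $X$ have $m$ rows. The Jacobian of the training labels with respect to $W$ has rows $\nabla g_*(z_i+Wx_i)\otimes x_i$. The rows with $x_i\in L$ span at most $r\dim L$ dimensions, so the rank is at most $\rho=m-\delta(X)$.

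The matroid union theorem (Schrijver, 2003, Chapter 42) says that the largest total size of $r$ disjoint linearly independent sets of rows is
$$\min_{I\subseteq[m]}\big(m-|I|+r\operatorname{rank}X_I\big)=\rho.$$
Take such sets, and a basis $v_1,\dots,v_r$ of $\mathbb R^r$ consisting of gradients of $g_*$. Choose the contexts so that the gradient equals $v_h$ on the $h$-th set. The rank is then $\rho$. By analyticity it is $\rho$ for almost all contexts and $W$.

Since $\delta(X+x)=\delta(X)$, including the test label raises this generic rank to $\rho+1$. Fix generic contexts. Near almost every $W$ there are then local coordinates in which the training labels depend only on the first $\rho$ coordinates, and the test label is coordinate $\rho+1$. The set where the test label equals a given measurable function of the training labels is null. Fubini's theorem, applied over the contexts and the learner's randomness, finishes the proof. ∎

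#### Proof of Lemma A.2

Letters (a)–(e) refer to Lemma C.1.

**Item 1.** Consider the gap $\delta(\pi_jX_k)-\delta(X_k)$. By (a) and (d) it is nondecreasing in $k$, and it equals $r$ exactly when $e_j\in L^+(X_k)$. The next row $x$ raises it if $\pi_jx\in L^+(\pi_jX_k)$ and $x\notin L^+(X_k)$.

While $e_j\notin L^+(X_k)$, at most one of the vectors $\pi_jx\pm e_j$ lies in $L^+(X_k)$. By Lemma C.3, outside an event of probability $e^{-cn}$, each such step with $|k-\tau n|\le cn$ therefore raises the gap with conditional probability at least $p_ju/4$.

Let $\varphi_k=\mathbb P(e_j\notin L^+(X_k))$ and $m_0=\lfloor(\tau-c/2)n\rfloor$. A binomial tail bound gives $\varphi_{m_0}\le Ce^{-c'np_j}$. By (c) and exchangeability, for $m_0<k\le m$,
$$\mathbb P(e_j\notin L^-(X_m))\le\mathbb P(e_j\notin L^-(X_k))\le\varphi_k+k(\varphi_{k-1}-\varphi_k).$$
Averaging over these $k$ bounds the left side by $O(\varphi_{m_0})$. This is the first claim.

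Since $\delta\ge0$, we have $r|U^-|\le m$. So for large $K$ there are $O(n)$ heavy features. Next, $L^+$ lies in the row span, so an input in $L^+$ contains no unseen feature. Hence
$$\prod_j\big(1-p_j(1-p_j)^m\big)\ge\mathbb Ea_m\to u.$$
It follows that the light features have total mass $O(1)$, which proves the second claim.

We will often discard heavy features by the following consequence, valid for any $c>0$:
$$\lim_{K\to\infty}\limsup_n\sum_{j:\,np_j>K}(p_j+1/n)\,e^{-cnp_j}=0.\tag{5}$$

**Item 2.** Condition on the sets $T_{j_h}$, which are disjoint whp. Let $T$ be their union, and let $\pi$ set all $\ell$ coordinates to zero. Fix any $x\in\mathbb R^d$. For $i\in T$, consider the events
$$E_i=\{\pi x_i\in L^+(X-T)\},\qquad E_i'=\{\pi x_i\in L^+(\pi(X+x-i))\}.$$
By (b) and (d), $E_i$ implies that $i$ is a witness, and being a witness implies $E_i'$. By (a) and (d), being a core row of $X+x$ also implies $E_i'$.

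The conditioning does not affect $\pi X$. So Lemma C.3 gives both events probability $u+o(1)$, uniformly in $x$, and they coincide whp. Given $X-T$, the events $E_i$ are independent, with a common probability that tends to $u$. This proves the limit law. It also shows that whp every core row of $X+x$ in $T$ is a witness.

Let $j$ be one of the features, and suppose $x_j\ne0$. If $x\in L^+(X)$, then $x$ is a core row of $X+x$. By (e), so are at least $r$ rows of $T_j$. If $x\in L^-(X)$, then by (e) and (b) at least $r+1$ rows of $T_j$ are. Thus, uniformly over fixed $x$ with $x_j\neq0$,
$$\mathbb P(x\in L^+,\ N_j<r)\to0,\qquad \mathbb P(x\in L^-,\ N_j<r+1)\to0.\tag{6}$$
Taking $x=e_j$ proves one direction of each equivalence. Also, $N_j\ge r$ always implies $j\in U^+$, by (b) and (e).

It remains to show that whp $N_j\ge r+1$ implies $j\in U^-$. Let $X'=X-T$ have $m'$ rows, and put
$$A(y)=\{l:y\in L^+(X')\setminus L^+(X'-l)\}.$$
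In the notation of Lemma C.3, exchangeability gives, for $i\in T$,
$$\mathbb E|A(\pi x_i)|=m'(\mathbb E\tilde a_{m'}-\mathbb E\tilde a_{m'-1})=o(n).$$
If $A(\pi x_i)$ meets $A(\pi x_{i'})$ for $i\ne i'$, then $\pi x_{i'}\in L^+(X')\setminus L^+(X'-A(\pi x_i))$. By the deletion statement in Lemma C.3, this has probability $o(1)$.

So whp these sets are pairwise disjoint, and deleting any single row of $X$ destroys at most one of the events $E_i$. If $N_j\ge r+1$, then (e) gives $e_j\in L^+(X-l)$ for every $l$. By (c), $e_j\in L^-(X)$.

**Item 3.** Take a union bound over the feature $j\in\operatorname{supp}x\setminus U^\pm$. Heavy features are handled by item 1 and (5). The expected number of light features in $x$ is $O(1)$. Each contributes $o(1)$ by (6) and item 2, because $|T_j|$ has bounded mean.

**Item 4.** For light $j$, average item 2 over $|T_j|$. An unseen feature is never in $U^+$, and $\mathbb P(|T_j|\ge k)\le mp_j/k$. Poisson approximation therefore gives, uniformly,
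$$\begin{aligned}\mathbb P(j\in U^+)&=\mathbb P(\mathrm{Poi}(mup_j)\ge r)+o(np_j),\\ \mathbb P(j\in U^-)&=\mathbb P(\mathrm{Poi}(mup_j)\ge r+1)+o(np_j).\end{aligned}\tag{7}$$
Item 2 with $\ell=2$ shows that the light parts of $\mu^\pm$ have variance $o(1)$. With (5), this proves the $L^1$ limits.

By item 1, whp every feature with $p_j>n^{-1/2}$ lies in $U^-$. Hence $Q(U^\pm)-e^{-\mu^\pm}\to0$ in probability. Item 3 gives $a_m-Q(U^+)\to0$, and Lemma C.3 gives $a_m\to u$. The remaining claims follow. ∎

#### Proof of Lemma A.3

**Upper bound on $\Phi$.** Let $\tau$ be smooth and $u=\Phi'(\tau)$. If $u=0$, then $\Phi(\tau)=0\le\widetilde\Phi(\tau)$. Otherwise let $m=\lfloor\tau n\rfloor$. We use the identity
$$r\sum_j\mathbb P(\mathrm{Poi}(tp_j)>r)=V(t)-tM_r(t).$$
Since $\dim L^-\ge|U^-|$, equations (5) and (7) and Lemma A.2(4) give
$$\begin{aligned}\mathbb E\delta(X_m)&=m\,\mathbb Ea_{m-1}-r\,\mathbb E\dim L^-\\&\le mu-V(mu)+mu\,M_r(mu)+o(n)\\&=m-\Psi_m(u)+o(n)\ \le\ m-R(m)+o(n).\end{aligned}$$
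Smooth points are dense, so $\Phi\le\widetilde\Phi$ everywhere.

**Lower bound on $\Phi$.** Let $t=\tau n$ and $v=\bar u(t)$. If $v<n^{-1/4}$, then $R(t)=t-o(n)$ and there is nothing to prove. So assume $v\ge n^{-1/4}$.

Let $\delta^{\rm co}\le\delta$ be the maximum of $F$ over coordinate subspaces, and let $U$ be the largest maximizing set of coordinates. Let $\rho$ be the number of rows minus $\delta^{\rm co}$. As in Lemma C.1(a), adding a row $x$ raises $\rho$ by $\mathbf 1\{\operatorname{supp}x\not\subseteq U\}$.

Put $H=\{j:p_j>n^{-1/2}\}$, and put $\lambda_j=-\ln(1-p_j)$ for $j\notin H$. For $\vartheta\in[0,1]$, form a matrix from

- $\mathrm{Poi}(\vartheta t)$ random rows,
- $r$ copies of $e_j$ for each $j\in H$, and
- $\mathrm{Poi}((1-\vartheta)tv\lambda_j)$ copies of $e_j$ for each $j\notin H$,

all independently. Then $H\subseteq U$. With $\mu=\sum_{j\notin U}\lambda_j$, differentiating the Poisson rates gives
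$$\frac{d}{d\vartheta}\mathbb E\rho=t\,\mathbb E\big[1-e^{-\mu}-v\mu\big]\le t(1-v+v\ln v).$$

At $\vartheta=0$ the coordinates decouple, and
$$\mathbb E\rho=r|H|+\sum_{j\notin H}\mathbb E\min\{r,\mathrm{Poi}(tv\lambda_j)\}\le(1+o(1))V(tv).$$
Here we used that $tvp_j\to\infty$ on $H$ and $\lambda_j\sim p_j$ off $H$, both uniformly.

At $\vartheta=1$, dropping the extra rows gives $\mathbb E\rho\ge t-\mathbb E\delta(X_{\lfloor t\rfloor})-O(\sqrt n)$. Since $\Psi_t(v)=R(t)\le t$, we conclude that $\mathbb E\delta(X_{\lfloor t\rfloor})\ge t-R(t)-o(n)$. Thus $\Phi\ge\widetilde\Phi$.

Finally, $\bar u(\tau n)$ is a subgradient of $\tau\mapsto\tau-R(\tau n)/n$. Condition (2) therefore forces both one-sided derivatives of $\widetilde\Phi$ at $1$ to equal $u_*$. ∎

#### Proof of Lemma A.4

**Item 1.** Since $\Phi\ge0$ and $\Phi'(1)>0$, we have $\Phi(1)>0$. By McDiarmid's inequality, whp $\delta(X)>q$. Lemma A.1 then gives $g_\theta=g_*(\cdot+b)$.

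To show $b=0$, consider the design $\bar X$ with rows $(1,x_i)$ and target matrix $(0,W^*)$. Its core is contained in the core of $X$, by Lemma C.1(a) and (d). So $(b,W)$ fits the core of $\bar X$ with the head $g_*$, and it agrees with $(0,W^*)$ on $L^-(\bar X)$.

Multiplying the rows of $\bar X$ by independent random signs does not change $L^-$. It produces a sample with frequencies $(1,p_1,\dots,p_d)$, which has the same $\Phi$ by Lemma C.1(d). By Lemma A.2(1), the first basis vector lies in $L^-(\bar X)$ whp. Hence $b=0$, and Lemma A.1 applied to $X$ gives the claim.

**Item 2.** In the linear model every interpolator is correct on the row span, so we take $\hat{\mathcal F}=U^+$.

Consider the normalized setting. For a data set $S$, let $G(S)$ consist of those $j\in U^+$ for which every admissible $W$ that fits $S$ with the head $g_*$ has $w_j=w_j^*$. This set grows with $S$, and almost surely it contains $U^-$. Put
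$$a(S)=\mathbb P_x(x\in L^+),\qquad b(S)=Q(G(S))\le a(S).$$
Let $S_m$ be the first $m$ examples and $b_m=b(S_m)$. We take $\hat{\mathcal F}=G(S_n)$. By item 1, whp every admissible interpolator has $w_j=w_j^*$ on $\hat{\mathcal F}$. It remains to prove the two limits.

*Step 1: one feature.* Let $\tau,u,m$ be as in Lemma A.2. Let $j$ be light, condition on $|T_j|=k$, and let $S'$ be $S_m$ without the examples in $T_j$. Call a witness $i$ *good* if $\operatorname{supp}(\pi_jx_i)\subseteq G(S')$.

The points $\zeta_i=z_i+W^*x_i$, $i\in T_j$, are independent, with bounded densities and bounded second moments. The determinant of $r$ gradients of $g_*$ is a nonzero analytic function of the $r$ points. So for each $\eta>0$ there are $c,C>0$ such that, with probability at least $1-\eta$, all $\|\zeta_i\|\le C$ and every $r$ of the vectors $\nabla g_*(\zeta_i)$ form a matrix with least singular value at least $c$.

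Suppose this holds and there are $r$ good witnesses. Let $W$ be admissible and fit $S_m$, and put $\Delta_j=w_j-w_j^*$. Each good witness gives
$$g_*(\zeta_i+x_{ij}\Delta_j)=g_*(\zeta_i).$$
Taylor's theorem yields $c\|\Delta_j\|\le C'\|\Delta_j\|^2$. Since $\|\Delta_j\|\le2\gamma\to0$, we get $\Delta_j=0$ for large $n$.

Combine this with Lemma A.2(2). Whp, $j\in U^+\setminus G(S_m)$ implies that $N_j=r$ and that some witness is not good. Given $S'$, the rows of $T_j$ are independent. Each is a witness with probability $a(S')/(1-p_j)$, which tends to $u$. Each is a good witness with probability $b(S')/(1-p_j)$. Hence, uniformly over light $j$,
$$\mathbb P\big(j\in U^+\setminus G(S_m)\,\big|\,|T_j|=k\big)\le\frac ru\,\mathbb P(\mathrm{Bin}(k,u)=r)\;\mathbb E\big[Z_j\,(a_{m-k}-b_{m-k})\big]+o(1),\tag{8}$$
where
$$Z_j=\frac{\mathbf 1\{j\text{ is absent from }S_{m-k}\}}{(1-p_j)^{m-k}}$$
is the density of the law of $S'$ with respect to that of $S_{m-k}$. Over light $j$, the $Z_j$ are independent and uniformly bounded, and they have mean one.

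*Step 2: summing over features.* Since $\mathbb Eb_m$ is nondecreasing and bounded, we can choose $m\in[\tau n-\sqrt n,\tau n]$ such that $\mathbb Eb_m-\mathbb Eb_{m-k}\to0$ for every fixed $k$.

The coordinates of a test input are independent, so
$$Q(U^+)-b_m\le Q(U^+)\sum_{j\in U^+\setminus G(S_m)}p_j.$$
The sum is at most $\mu^-$, which is uniformly integrable by Lemma A.2(4). Therefore
$$u-\mathbb Eb_m\le u\sum_jp_j\,\mathbb P(j\in U^+\setminus G(S_m))+o(1).$$

Insert (8) for light $j$ and $k\le k_0$. For each $k$, the sum $\sum_{j\text{ light}}p_j\,\mathbb P(|T_j|=k)(Z_j-1)$ has mean zero and variance $O(1/n)$. So we may replace $Z_j$ by one. Let $n\to\infty$, then $k_0\to\infty$, then $K\to\infty$, using (5). We obtain
$$u-\mathbb Eb_m\le\kappa_n(u-\mathbb Eb_m)+o(1),\tag{9}$$
where
$$\kappa_n=r\sum_jp_j\,\mathbb P(\mathrm{Poi}(mup_j)=r)=-mu\,M_r'(mu).$$

*Step 3: the factor is less than one.* Suppose in addition that the right derivative of $\Phi$ is differentiable at $\tau$. This holds for almost every $\tau$, since that derivative is monotone. Put $\chi=\tau\Phi''(\tau)/u\in[0,\infty)$.

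Because $\sum_j\min\{1,np_j\}=O(n)$, the functions $y\mapsto M_r(ne^y)$ have uniformly bounded second derivatives on compact sets. Let $\tau'>\tau$ be smooth, with $u'=\Phi'(\tau')$. Lemma A.2(4) at both points and Taylor's theorem give
$$\ln\frac{u'}u=\kappa_n\ln\frac{\tau'u'}{\tau u}+O\Big(\ln^2\frac{\tau'u'}{\tau u}\Big)+o(1).$$
Letting $n\to\infty$ and then $\tau'\downarrow\tau$ shows that $\kappa_n\to\chi/(1+\chi)<1$. By (9) and $b_m\le a_m$, we get $\mathbb Eb_m\to u$.

*Step 4: conclusion.* Let $\tau\uparrow1$ through the points covered by Step 3. Then $\Phi'(\tau)\to u_*$. Since $b_m$ is nondecreasing and $b_m\le a_m$, it follows that $b_m\to u_*$ in $L^1$ for every $m=n+o(n)$. In particular, $Q(\hat{\mathcal F})\to u_*$. Now (8) with $m=n$ gives $\mathbb P(j\in U^+\setminus\hat{\mathcal F})\to0$ uniformly over light $j$. ∎

## B Proofs for noisy case

**Proof of Theorem 6.** For $r=1$, $L^+$ is the row span. Let $G_k=X_k^\top X_k$. Call step $k$ *inside* if $x_{k+1}\in L^+(X_k)$, and then put $\nu_k=x_{k+1}^\top G_k^\dagger x_{k+1}$. Otherwise let $h_k$ be the squared distance from $x_{k+1}$ to $L^+(X_k)$.

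An inside step multiplies the product of the nonzero eigenvalues of $G_k$ by $1+\nu_k$. Any other step multiplies it by $h_k$, and multiplies $\det(I+G_k)$ by at least $1+h_k$. The product of the $h_k$ is the Gram determinant of linearly independent integer vectors, so it is at least one. Summing over $k<2n$, we conclude that both
$$\sum_{\text{inside}}\ln(1+\nu_k)\qquad\text{and}\qquad\sum_{\text{not inside}}\ln^+(1/h_k)$$
are at most $\ln\det(I+G_{2n})$. By the inequalities of Hadamard and Jensen, this has expectation at most $\sum_j\ln(1+2np_j)=O(n)$.

By Lemmas A.3 and C.3, we can choose $\varepsilon\in(0,1)$ such that $|\mathbb Ea_k-u_*|\le\eta/3$ whenever $|k-n|\le\varepsilon n$. Below we evaluate $\nu_k$ and $h_k$ at the test input $x$, which has the same law as $x_{k+1}$.

*Item 1.* Some $k\in[(1-\varepsilon)n,n]$ has $\mathbb E[\ln(1+\nu_k);\text{ inside}]=O(1/\varepsilon)$. So there is a constant $B$ such that, with probability at least $u_*-2\eta/3$, the input $x$ lies in the span of $X_k$ and $\nu_k\le B$.

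Since $\nu_k=\min\{\|v\|^2:X_k^\top v=x\}$, we then have $\nu_n\le B$. The prediction error is $\mathcal N(0,\sigma^2\nu_n)$, and the claim follows for large $C$.

*Item 2.* Similarly, there are $k\in[n,(1+\varepsilon)n]$ and a constant $B$ such that $h_k\ge1/B$ with probability at least $1-u_*-2\eta/3$. On this event $h_n\ge1/B$.

Even given the noiseless training labels, $\langle\beta^*,x\rangle$ is Gaussian with variance $h_n$. It lies within $c$ of any prediction with probability at most $c\sqrt B$. Take $c=\eta/(3\sqrt B)$. ∎

## C Technical lemmas

**Lemma C.1.** *The maximizers of $F_X$ are closed under sums and intersections, so $L^\pm(X)$ exist. They lie in the row span of $X$. Moreover:*

- **(a)** *$\delta(X+x)-\delta(X)=\mathbf 1\{x\in L^+(X)\}$. Also, $x_i\in L^-(X)$ if and only if $x_i\in L^+(X-i)$.*
- **(b)** *Adding rows cannot shrink $L^-$ or $L^+$.*
- **(c)** *A vector that lies in $L^+(X)$ and in every $L^+(X-i)$ lies in $L^-(X)$.*
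- **(d)** *$0\le\delta(\pi_jX)-\delta(X)\le r$, and the value is $r$ exactly when $e_j\in L^+(X)$. If $x\in L^+(X)$, then $\pi_jx\in L^+(\pi_jX)$.*
- **(e)** *If $r$ rows $i\in T_j$ have $\pi_jx_i\in L^+(X)$, then $e_j\in L^+(X)$. If some vector of $L^-(X)$ has nonzero $j$-th coordinate, then at least $r+1$ core rows do.*

*Proof.* The first claim follows from
$$F_X(L+L')+F_X(L\cap L')\ge F_X(L)+F_X(L').$$
Intersecting a subspace with the row span loses no rows, which gives the second.

(a) Adding a row raises the maximum exactly when some maximizer contains it. Deleting a row lowers the maximum exactly when every maximizer contains it. Compare these two statements for $X-i$ and $X$.

(b) If $x\in L^+(X)$, the new maximizers are the old ones that contain $x$. Otherwise all old maximizers remain. In that case the new $L^-$ lies in the old one, so it misses $x$ and is an old maximizer.

(c) For $i$ outside the core, $\delta(X-i)=\delta(X)$. So $L^+(X-i)$ is a maximizer for $X$ that misses $x_i$. Intersect all these spaces with $L^+(X)$. The result is a maximizer that contains only core rows, so it equals $L^-(X)$.

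(d) Let $X'$ be $X$ with $r$ copies of $e_j$ added. Then
$$\delta(\pi_jX)=r+\max_{L\ni e_j}F_X(L)=\delta(X').$$
This gives the first claim. If $x\in L^+(X)$, then $x\in L^+(X')$ by (b). Hence $\delta(\pi_jX+\pi_jx)=\delta(X'+x)=\delta(\pi_jX)+1$, and (a) applies.

(e) If $e_j\notin L^+$, adding $e_j$ to $L^+$ gains at least $r$ rows at a cost of $r$. This contradicts the choice of $L^+$. For the second claim, intersecting $L^-$ with $\{x_j=0\}$ saves $r$ and must strictly lower $F_X$. So it loses more than $r$ rows. ∎

The next lemma is a version of the dimension count of Sontag (2002).

**Lemma C.2.** *Let $h_1,\dots,h_m:\mathbb R^k\times\mathbb R^r\to\mathbb R$ be analytic, with $m>k$. For almost every $(z_1,\dots,z_m)$, there is no $\omega$ such that $h_i(\omega,z_i)=0$ and $h_i(\omega,\cdot)\not\equiv0$ for all $i$.*

*Proof.* For such an $\omega$, each $h_i(\omega,\cdot)$ vanishes to finite order at $z_i$. So some partial derivative $\tilde h_i$ of $h_i$ in $z$, possibly of order zero, satisfies
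$$\tilde h_i(\omega,z_i)=0,\qquad \nabla_z\tilde h_i(\omega,z_i)\ne0.$$
For each of the countably many choices of derivatives, these conditions define a submanifold of $\mathbb R^k\times\mathbb R^{rm}$ of dimension $k+rm-m<rm$. Its projection to $\mathbb R^{rm}$ is null. ∎

A *variant* of the sample is obtained by setting a bounded number of fixed columns to zero and adding at most one fixed row. For a variant, let $\tilde a_k$ be the conditional probability that its next row lies in the space $L^+$ formed from its first $k$ random rows and its fixed row.

**Lemma C.3 (Concentration).** *Let $\tau$ be smooth and $u=\Phi'(\tau)$. For each $\eta>0$ there is $c>0$ such that, for large $n$ and each variant, the following holds with probability at least $1-e^{-cn}$. For all $k$ with $|k-\tau n|\le cn$ we have $|\tilde a_k-u|\le\eta$, and this remains true after deleting any set of at most $cn$ random rows.*

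*Proof.* By Lemma C.1(a) and (d), passing to a variant changes $\delta$ by $O(1)$. Choose $h>0$ such that the average slopes of $\Phi$ on $[\tau-2h,\tau-h]$ and $[\tau+h,\tau+2h]$ are within $\eta/4$ of $u$.

Consider the increment of $\delta$ over either corresponding range of sample sizes. By McDiarmid's inequality it is within $\eta hn/4$ of its mean. By Lemma C.1(a) and Azuma's inequality it is within $\eta hn/4$ of $\sum_k\tilde a_k$. Both statements fail with probability $e^{-\Omega(n)}$. Since $\tilde a_k$ is nondecreasing, we get $|\tilde a_k-u|\le\eta$ throughout $|k-\tau n|\le hn$, except with probability $e^{-c_0n}$ for some $c_0>0$.

Deleting a fixed set of rows leaves a smaller sample of the same variant. For small $c$, there are at most $e^{c_0n/2}$ choices of $k$ and of at most $cn$ rows to delete. A union bound finishes the proof. ∎
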